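# ON THE STATES ATTAINABLE UNDER CONTROL CONSTRAINTS FOR SINGULAR ELLIPTIC PDES

Claude

*Autonomous unpublished manuscript*

Control constraints that make a singular equation well-posed also limit the states that can be reached. We study this limit for distributed $L^2$ control of $\Delta y=g(y)u$, with $g$ smooth and positive, on bounded convex domains in up to three dimensions. We allow every open connected set of controls that contains zero and carries a continuous control-to-state mapping. For states that stay bounded and away from the singularity, some targets are lost if and only if $g$ is convex and not affine. For the MEMS model $g(y)=\beta(1+y)^{-2}$, there is a largest admissible set, it is convex, and a target $y_d\geq-1$ can be approximated if and only if $(1+y_d)^{2\sqrt6-4}$ satisfies an explicit family of *linear* inequalities. Without sign restriction or control cost, the best stable approximation of a target therefore solves a convex problem, provided the target gap is at most ten times the smallest admissible gap. In the example of Clason and Kaltenbacher, every stable state misses the target by more than 37%, and the state-constrained optimum is an unstable equilibrium.

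## 1 INTRODUCTION

When a state equation has no solution for large controls, one can either restrict the controls until a control-to-state mapping exists, or optimize over pairs of controls and states as in [14]. Clason and Kaltenbacher [7] proposed the second route, with a pointwise state constraint keeping the equation away from its singularity. They showed numerically that this reaches targets which remain far out of reach for a small ball of controls. Their ball comes from a contraction argument, so it is not clear whether a better admissible set would close the gap. We answer this question by describing what can be attained with any admissible set.

The model problem of [7] is

$$
-\Delta y=-\frac{\beta u}{(1+y)^2}\quad\text{in }\Omega,\qquad y=0\quad\text{on }\partial\Omega. \tag{1.1}
$$

Here $y$ is the deflection of the membrane in a microelectromechanical system (MEMS), $1+y$ is its gap to the ground plate, $u$ is the dielectric profile, and $\beta>0$ measures the voltage [15]. This is a special case of

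$$
\Delta y=g(y)u\quad\text{in }\Omega,\qquad y=0\quad\text{on }\partial\Omega, \tag{1.2}
$$

where $g$ is smooth and positive on an open interval $I\ni0$. Throughout, $\Omega\subset\mathbb R^n$ is a bounded convex domain and $n\leq3$.

By a *control constraint* we mean an open connected set $U\subset L^2(\Omega)$ containing $0$, together with a continuous mapping $S$ that assigns a solution to each $u\in U$. A target is *attainable* if it is an $L^2$ limit of states $S(u)$, where the control constraint may vary along the sequence. Our main result (Theorem 3.3) is that $y_d\in L^2(\Omega)$ is attainable for (1.1) if and only if $y_d\geq-1$ and

$$
\int_\Omega(1+y_d)^{2\sqrt6-4}\Big(-\chi\Delta\chi-\sqrt{\tfrac23}\,|\nabla\chi|^2\Big)\,dx\geq0\qquad\text{for all }\chi\in C_c^\infty(\Omega). \tag{1.3}
$$

For solutions of (1.1), this condition says exactly that the equilibrium is semistable. It involves neither the control nor derivatives of the state, and it is linear in a power of the gap. In that variable, avoiding pull-in is a convex state constraint.

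The following results complete the picture.

- *Controls.* The controls for which (1.1) is solvable form a convex set, whose interior is the largest control constraint. Balls, boxes and other sets that are star-shaped about $0$ attain nothing more (Theorem 3.2).
- *Physical profiles.* With $0<u\leq1$ and arbitrary voltage, the limits of stable states are the subharmonic functions $-1\leq y_d\leq0$ satisfying (1.3) (Theorem 3.5).
- *Optimization.* If $1+y_d\leq10(1-M_y)$, minimizing $\|y-y_d\|_{L^2}$ over attainable $y\geq-M_y$ is equivalent to a strictly convex problem (Theorem 3.6).
- *General equations.* For (1.2) with states confined to compact subsets of $I$, all targets are attainable if $g$ is affine or if $g''<0$ at even one point. In every other case some are not (Theorems 2.6 and 2.7).

The restriction observed in [7] is thus intrinsic. However, the state-constrained formulation overcomes it only by selecting unstable equilibria.

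For a fixed nonnegative profile, the stable branch of (1.1) is well understood [15, 13, 11], and Cowan and Ghoussoub [8] estimate its largest deflection in terms of the profile. The regularity theory of stable solutions in [5, 4] concerns autonomous equations. We know of no earlier description of the set of all stable states as the profile varies.

Several of our tools are classical. Testing stability with powers of the solution goes back to Crandall and Rabinowitz [9], and a localized version is due to Farina [10]. For (1.1), the power $(1+y)^{-t}$ gives estimates in which $4t+2-t^2$ must be positive [8, Lemma 3.3]. Our exponent is $-2t$ at the root $t=2-\sqrt6$. The new observation is that at this root the same computation gives an equivalent linear form of stability. The substitution $\int dy/g(y)$ in Section 3.1 is familiar from [3], and convex solvability criteria for additive data appear in [2].

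On the optimization side, tracking problems for nonlinear equations generally have several minimizers for some data [6]. Global optimality can be certified for monotone equations when the adjoint state is small [1]. Equation (1.1) is not monotone, and we need no condition on an adjoint state.

**Remark 1.1.** As in [7], controls may change sign, except in Theorem 3.5. Our necessary conditions remain valid under sign restrictions. The approximation results give no bound on the size of the controls or the voltage.

Section 2 treats the general equation (1.2). Section 3 specializes to (1.1) and studies the resulting control problem. Section 4 returns to the example of [7].

We assume $0\in\Omega$, so that $\lambda\overline\Omega\subset\Omega$ for $0<\lambda<1$. We set $\mathcal U:=L^2(\Omega)$, with norm $\|\cdot\|$, and $\mathcal Y:=H^2(\Omega)\cap H_0^1(\Omega)$. Then $\Delta:\mathcal Y\to\mathcal U$ is an isomorphism [12], and $\mathcal Y$ embeds compactly in $C(\overline\Omega)\cap W^{1,4}(\Omega)$. A *state* is an element of the open set

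$$
\mathcal Y_I:=\{y\in\mathcal Y:y(\overline\Omega)\subset I\}.
$$

Its control is $\Phi(y):=\Delta y/g(y)$, and $\Phi:\mathcal Y_I\to\mathcal U$ is smooth. In a control constraint, $S:U\to\mathcal Y_I$ is a continuous right inverse of $\Phi$.

The letter $J$ always denotes an open interval with $0\in J\subset I$, and $J\Subset I$ means that $\overline J$ is a compact subset of $I$. We write $\mathcal A(J)$ for the $L^2$ closure of all states $S(u)$ with values in $J$, taken over all control constraints. Thus $\mathcal A:=\mathcal A(I)$ is the set of attainable targets. Finally, $[f]_\varepsilon$ is the convolution of $f$ with a nonnegative radial mollifier supported in the ball of radius $\varepsilon$.

## 2 CONTROL CONSTRAINTS

### 2.1 STATE EQUATION

For $y\in H^2(\Omega)$ with $y(\overline\Omega)\subset I$, not necessarily zero on the boundary, define

$$
L_yh:=-\Delta h+\frac{g'(y)}{g(y)}(\Delta y)h,\qquad q_y(\phi):=\int_\Omega|\nabla\phi|^2+\frac{g'(y)}{g(y)}(\Delta y)\phi^2 .
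$$

For a state, $\Phi'(y)=-g(y)^{-1}L_y$. Since the potential is in $L^2$ and $n\leq3$, the operator $L_y$ is self-adjoint with domain $\mathcal Y$ and has compact resolvent. Its lowest eigenvalue $\lambda_1(y)$ is simple and has a positive eigenfunction. The eigenvalue and the normalized eigenfunction depend continuously on $y$.

We call $y$ *stable* if $\lambda_1(y)>0$, *semistable* if $\lambda_1(y)\geq0$, and *unstable* otherwise. By the inverse function theorem, $\Phi$ is a local diffeomorphism at stable states. A function $v\in C^2(D)$ with values in $I$ is *semistable on* the open set $D$ if $q_v\geq0$ on $C_c^\infty(D)$.

Two substitutions in $q_y$ will be used throughout.

**Lemma 2.1.** *For $\psi\in H_0^1(\Omega)$,*

$$
q_y(g(y)\psi)=Q_y(\psi):=\int_\Omega g(y)^2|\nabla\psi|^2-g(y)g''(y)|\nabla y|^2\psi^2. \tag{2.1}
$$

*If $\varrho\in C^\infty(I)$ satisfies $\varrho^2=g''/g$, and if $m(t):=g(t)\exp\int_0^t\varrho$ and $N':=m^2\varrho$, then for $\chi\in H_0^1(\Omega)$,*

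$$
Q_y\Big(\frac{m(y)}{g(y)}\chi\Big)=\int_\Omega m(y)^2|\nabla\chi|^2+\nabla N(y)\cdot\nabla(\chi^2). \tag{2.2}
$$

*The integrands on the two sides of (2.2) agree pointwise.*

*Proof.* With $k=g'/g$, integration by parts gives

$$
q_y(\phi)=\int_\Omega|\nabla\phi-k(y)\phi\nabla y|^2-(k'+k^2)(y)\,|\nabla y|^2\phi^2 .
$$

Here $k'+k^2=g''/g$. For $\phi=g(y)\psi$ we have $\nabla\phi-k\phi\nabla y=g\nabla\psi$, which proves (2.1). For $\psi=m\chi/g$ we have $g\nabla\psi=m(\nabla\chi+\varrho\chi\nabla y)$. When the square is expanded, the terms containing $|\nabla y|^2$ cancel, and (2.2) remains. □

Multiplication by $g(y)$ or $m(y)$ is an automorphism of $H_0^1(\Omega)$, so stability can be tested in either form.

A control-to-state mapping cannot leave the semistable states, even if it is only continuous.

**Lemma 2.2.** *If $(U,S)$ is a control constraint, then $S(u)$ is semistable for all $u\in U$.*

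*Proof.* The set $U_+:=\{u\in U:\lambda_1(S(u))>0\}$ is open, and it contains $0$ because $S(0)=0$. As $U$ is connected, it suffices to show that the relative closure of $U_+$ is open. Let $u_0$ belong to this closure, set $y_0=S(u_0)$, and suppose that $\lambda_1(y_0)=0$. Let $\phi_0>0$ be the eigenfunction with $\int\phi_0=1$.

Consider the mapping $F(y,\sigma):=(\Phi(y)+\sigma,\int y)$ from $\mathcal Y_I\times\mathbb R$ to $\mathcal U\times\mathbb R$. Its derivative at $(y_0,0)$ is Fredholm of index zero. If $(h,\dot\sigma)$ lies in the kernel, then $L_{y_0}h=g(y_0)\dot\sigma$ and $\int h=0$. Testing with $\phi_0$ gives $\dot\sigma=0$, and then $h=0$. Hence $F$ has a smooth local inverse $(v,t)\mapsto(Y(v,t),\sigma(v,t))$.

Differentiating in $t$ gives $L_YY_t=g(Y)\sigma_t$, and $Y_t=\phi_0$ at the base point. Testing with the first eigenfunction of $L_Y$ shows that $\lambda_1(Y)$ and $\sigma_t$ have the same sign near that point.

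For $v$ in a small ball $B$ around $u_0$ and small real $r$, let $T(v,r):=\int S(v-r)$. By continuity of $S$,

$$
S(v-r)=Y(v,T(v,r)),\qquad \sigma(v,T(v,r))=r .
$$

Thus $T(v,\cdot)$ is continuous and injective, hence strictly monotone. By continuity, the direction is the same for all $v\in B$. It is increasing, because $B$ meets $U_+$, where $\sigma_t>0$. For each $v\in B$, the mean value theorem now gives arbitrarily small $r$ with $\sigma_t(v,T(v,r))>0$, that is, with $v-r\in U_+$. So $B\subset\overline{U_+}$. □

Conversely, a path of stable states generates a control constraint.

**Lemma 2.3.** *Let $(y_t)_{t\in[0,1]}$ be a continuous path of stable states with $y_0=0$ and $y_1(\overline\Omega)\subset J$. Then $y_1\in\mathcal A(J)$.*

*Proof.* Let $u_t=\Phi(y_t)$. By compactness, for every small $r>0$ there is $\rho>0$ such that, for all $t$, the mapping $\Phi$ is a diffeomorphism on the ball $B(y_t,2r)\subset\mathcal Y_I$ and $B(u_t,\rho)\subset\Phi(B(y_t,r))$. Denote the local inverse on $B(u_t,\rho)$ by $S_t$.

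Choose $0=t_0<\dots<t_K=1$ so that consecutive states are less than $r$ apart and consecutive controls less than $\rho/2$ apart. Set $v_0=0$ and choose linearly independent $v_i\in B(u_{t_i},\rho/2)$ for $1\leq i\leq K$. The segment $[v_{i-1},v_i]$ lies in $B(u_{t_i},\rho)$, and nonconsecutive segments are disjoint. Sufficiently thin convex neighborhoods $U_i$ of the segments have the same two properties.

On $U_i\cap U_{i+1}$, both $S_{t_i}$ and $S_{t_{i+1}}$ take values in $B(y_{t_i},2r)$, so they agree. The local inverses therefore define a control constraint on $\bigcup U_i$ with $\|S(v_K)-y_1\|_{\mathcal Y}<r$. Let $r\to0$. □

Next we show that the boundary condition can be imposed without losing stability. Let $\tau\in\mathcal Y$ solve $-\Delta\tau=1$. For $0<\varepsilon<1$, set

$$
f(t):=\big(1+t\,\varepsilon^{-1-1/\varepsilon}\big)^{-\varepsilon}e^{-t/\varepsilon},\qquad \eta_\varepsilon:=1-f(\tau)\in\mathcal Y .
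$$

Then $0\leq\eta_\varepsilon\leq1$, and $\eta_\varepsilon\to1$ pointwise in $\Omega$ as $\varepsilon\to0$. Differentiation and the convexity of $\log f$ give

$$
t|f'(t)|\leq\varepsilon+\varepsilon(t/\varepsilon)^{1-\varepsilon}e^{-t/\varepsilon}\leq2\varepsilon,\qquad f''\geq (f')^2/f\geq|f'|/\varepsilon .
$$

Testing $-\Delta\tau\geq0$ with $\psi^2/\tau$ yields Hardy's inequality $\|\psi\nabla\tau/\tau\|\leq2\|\nabla\psi\|$. Since $-\Delta\eta_\varepsilon=f''(\tau)|\nabla\tau|^2+|f'(\tau)|$, we obtain

$$
\|\psi\nabla\eta_\varepsilon\|\leq4\varepsilon\|\nabla\psi\|\quad\text{for }\psi\in H_0^1(\Omega),\qquad -\Delta\eta_\varepsilon\geq2\varepsilon^{-1/2}|\nabla\eta_\varepsilon| . \tag{2.3}
$$

**Lemma 2.4.** *Let $(v_t)_{t\in[0,1]}$ be a continuous path of stable functions in $C^2(\overline\Omega)$ with $v_0=0$. For all small $\varepsilon$, every state $\eta_\varepsilon v_t$ is stable. In particular, $v_1\in\mathcal A(J)$ if $v_1(\overline\Omega)\subset J$.*

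*Proof.* Otherwise there are $\varepsilon_j\to0$, $t_j\to t$ and $\psi_j\rightharpoonup\psi$ in $H_0^1(\Omega)$ such that $\|\nabla\psi_j\|=1$ and $Q_{y_j}(\psi_j)\leq0$, where $y_j=\eta_{\varepsilon_j}v_{t_j}$. The $y_j$ take values in a fixed compact subset of $I$ and converge pointwise to $v_t$. By (2.3),

$$
\psi_j\nabla y_j\to\psi\nabla v_t,\qquad g(y_j)\nabla\psi_j\rightharpoonup g(v_t)\nabla\psi\qquad\text{in }L^2 .
$$

So the second term of (2.1) converges and the first is lower semicontinuous. This gives $Q_{v_t}(\psi)\leq0$ and hence $\psi=0$. But then the second term tends to zero while the first is bounded below by a positive constant, a contradiction. The last claim follows from Lemma 2.3 and $\eta_\varepsilon v_1\to v_1$ in $L^2$. □

On a convex domain, dilation provides the required path.

**Corollary 2.5.** *Let $v\in C^2(\lambda\Omega)$ have values in $J$ and be semistable on $\lambda\Omega$. For $0<\kappa<\lambda$, the function $v(\kappa\,\cdot)$ is the end point of a path as in Lemma 2.4. Consequently, $y_d\in L^2(\Omega)$ belongs to $\mathcal A(J)$ if, for every $\lambda\in(0,1)$, it is an $L^2(\lambda\Omega)$ limit of such functions.*

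*Proof.* The first Dirichlet eigenvalue of $L_v$ on $\kappa\Omega$ is nonnegative and strictly decreasing in $\kappa<\lambda$, so it is positive. By scaling, $v(\kappa\,\cdot)$ is stable on $\Omega$. Decreasing $\kappa$ to zero joins it to the constant $v(0)$, and all constants in $I$ are stable. For the last claim, Lemma 2.4 and closedness give $y_d(\kappa\,\cdot)\in\mathcal A(J)$ for all $\kappa\in(0,1)$. Let $\kappa\to1$. □

### 2.2 ATTAINABLE STATES

By (2.1), gradients stabilize where $g$ is concave. An arbitrarily short interval of concavity is enough to stabilize an approximation of any target, even one whose values lie elsewhere.

**Theorem 2.6.** *Let $J\Subset I$. If $g$ is affine on $J$, or if $g''<0$ at some point of $J$, then $\mathcal A(J)$ contains every measurable function with values in $\overline J$.*

*Proof.* By density, it suffices to consider $v\in C^\infty(\overline\Omega)$ with values in $J$. If $g$ is affine on $J$, the path $tv$ is stable by (2.1), and Lemma 2.4 applies.

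Otherwise, choose $J_*=[y_*-\gamma,y_*+\gamma]\subset J$ and $c>0$ such that $-gg''\geq c$ on $J_*$ and $g^2\geq c$ on $J$. For small $\delta>0$, let $d(x):=\operatorname{dist}(x_1,\delta\mathbb Z)$. Since $1/t$ is not integrable at zero, there are $r\in(0,\delta^2)$ and a smooth $\delta$-periodic function $\zeta(x_1)\in[0,1]$ with

$$
\zeta=0\ \text{ for }d\leq r,\qquad \zeta=1\ \text{ for }d\geq\delta^2,\qquad|\zeta'|\leq\delta/d .
$$

Choose also a smooth $\delta$-periodic function $\omega(x_1)$, supported in $\{d\leq r\}$, with $|\omega|\leq\gamma$ and $\int_{-r}^r|\omega'|^2\geq1/r$. We claim that

$$
\int_{\{d>r\}}\frac{\psi^2}{d^2}\leq32\int_\Omega|\partial_1\psi|^2+|\omega'|^2\psi^2\qquad\text{for }\psi\in H_0^1(\Omega). \tag{2.4}
$$

It suffices to take $\psi$ smooth, extend it by zero, and argue on one period $|x_1|<\delta/2$ of a line parallel to the $x_1$-axis. Let $t_0$ minimize $|\psi|$ on $[-r,r]$. For $|x_1|>r$ we have $|x_1-t_0|\leq2|x_1|$. The one-dimensional Hardy inequality then gives

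$$
\int_{r<|x_1|<\delta/2}\frac{\psi^2}{x_1^2}\leq8\int\frac{(\psi-\psi(t_0))^2}{(x_1-t_0)^2}+\frac4r\psi(t_0)^2\leq32\int|\partial_1\psi|^2+4\int|\omega'|^2\psi^2,
$$

which proves (2.4).

Now join $0$ to $y_*$ through constants, and $y_*$ to $y_*+\omega$ by a straight line. Both paths are stable by (2.1). Continue with

$$
v_t:=y_*+\omega+t\,\zeta\,(v-y_*),\qquad 0\leq t\leq1 .
$$

These functions have values in $J$. On $\{d\leq r\}$ we have $v_t=y_*+\omega\in J_*$. Elsewhere $|\nabla v_t|\leq C\delta/d$, with $C$ independent of $t$ and $\delta$. By (2.4),

$$
Q_{v_t}(\psi)\geq(c-C'\delta^2)\int_\Omega|\nabla\psi|^2+|\omega'|^2\psi^2 .
$$

For small $\delta$, Lemma 2.4 gives $v_1\in\mathcal A(J)$. Since $v_1=v$ outside a set of measure $O(\delta)$, also $v\in\mathcal A(J)$. □

The admissible sets constructed here need not be convex. In the remaining case, where $g$ is convex and not affine, no choice of admissible set avoids a loss. For convex $g$, let $\Gamma(t):=\int_0^t\sqrt{gg''}$.

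**Theorem 2.7.**

*(i) Let $g$ be convex on $J\Subset I$. Every $y_d\in\mathcal A(J)$ satisfies $\Gamma(y_d)\in H^1_{\rm loc}(\Omega)$ and*

$$
\int_\Omega|\nabla\Gamma(y_d)|^2\psi^2\leq\int_\Omega g(y_d)^2|\nabla\psi|^2\qquad\text{for all }\psi\in C_c^\infty(\Omega). \tag{2.5}
$$

*If $g$ is not affine on $J$, then $\mathcal A(J)$ is nowhere dense among the $L^2$ functions with values in $\overline J$.*

*(ii) Suppose that $g'<0<g''$ on $I$ and that $\Gamma(t)\to-\infty$ as $t\to\inf I$. If $y_d$ has values in a compact subset of $I$, $\Gamma(y_d)\in H^1_{\rm loc}(\Omega)$, and (2.5) holds, then $y_d\in\mathcal A(J)$ for some $J\Subset I$.*

*Proof.* (i) By Lemmas 2.1 and 2.2, the approximating states $y_j$ satisfy (2.5). The right-hand sides converge, so $\Gamma(y_j)$ is bounded in $H^1_{\rm loc}$. Weak lower semicontinuity gives (2.5) for $y_d$.

If $g$ is not affine on $J$, then $\Gamma$ is not constant there. Any target can then be changed on an arbitrarily small ball so that $\Gamma(y_d)$ jumps across a hyperplane. Hence the closed set $\mathcal A(J)$ has empty relative interior.

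(ii) Use Lemma 2.1 with $\varrho=-\sqrt{g''/g}$. Then $m'<0$ and $N'<0$, so $\mu:=m^2\circ N^{-1}$ has positive derivative. For $t\leq0$ we have $|N'(t)|\geq g(0)\Gamma'(t)$, so the interval $N(I)$ is unbounded above.

Set $\xi=N(y_d)\in H^1_{\rm loc}\cap L^\infty$. By Fatou's lemma, (2.5) extends to compactly supported $\psi\in H^1$. The pointwise identity (2.2) therefore gives

$$
\int_\Omega\mu(\xi)|\nabla\chi|^2+\nabla\xi\cdot\nabla(\chi^2)\geq0\qquad\text{for }\chi\in C_c^\infty(\Omega).
$$

Fix $\lambda\in(0,1)$. Averaging over translates of $\chi$ yields, for small $\varepsilon$,

$$
\int[\mu(\xi)]_\varepsilon|\nabla\chi|^2+\nabla[\xi]_\varepsilon\cdot\nabla(\chi^2)\geq0\qquad\text{for }\chi\in C_c^\infty(\lambda\Omega). \tag{2.6}
$$

Mollification need not commute with $\mu$, and we correct the defect with a superharmonic function. The smooth functions

$$
d_\varepsilon:=\mu^{-1}([\mu(\xi)]_\varepsilon)-[\xi]_\varepsilon
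$$

are bounded by $C:=\sup\xi-\inf\xi$ and tend to zero in $H^1_{\rm loc}$. Take $\zeta\in C_c^\infty(\Omega)$ with $0\leq\zeta\leq1$ and $\zeta=1$ near $\lambda\overline\Omega$. Let $h$ minimize $\|\nabla h\|$ among the functions in $H_0^1(\Omega)$ with $h\geq\zeta d_\varepsilon$. Then $-\Delta h\geq0$, truncation gives $0\leq h\leq C$, and $\|\nabla h\|\leq\|\nabla(\zeta d_\varepsilon)\|\to0$.

For sufficiently small $\varepsilon'$, the function $h_\varepsilon:=[h]_{\varepsilon'}+\varepsilon$ is smooth, superharmonic and at least $d_\varepsilon$ on $\lambda\Omega$. Hence $\tilde\xi:=[\xi]_\varepsilon+h_\varepsilon$ satisfies $\mu(\tilde\xi)\geq[\mu(\xi)]_\varepsilon$, and $\int\nabla h_\varepsilon\cdot\nabla(\chi^2)\geq0$. By (2.6) and Lemma 2.1, $N^{-1}(\tilde\xi)$ is semistable on $\lambda\Omega$.

The values of $\tilde\xi$ lie in the fixed compact interval $[\inf\xi,\sup\xi+C+1]\subset N(I)$, and $N^{-1}(\tilde\xi)\to y_d$ in $L^2(\lambda\Omega)$. Corollary 2.5 completes the proof. □

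**Remark 2.8.** In the last proof, $\mu'\circ N=2+2|g'|/\sqrt{gg''}$. Thus the right-hand side of (2.2) is affine in $N(y)$ exactly when $gg''/(g')^2$ is constant, as it is for powers and exponentials. The next section exploits this, using the other sign of $\varrho$.

## 3 STABILITY AS A STATE CONSTRAINT

We now consider (1.1), with $I=(-1,\infty)$. By rescaling $u$, we may take $\beta=1$. We write $w=1+y$ for the gap, and similarly $\tilde w$, $\bar w$ and $w_d$. For $0<M_y<1$, let $\mathcal Y_M:=\{y\in\mathcal Y:y\geq-M_y\}$.

### 3.1 STATE EQUATION

In terms of $z=w^3$, the control is

$$
\Phi(y)=w^2\Delta w=\frac13\Delta z-\frac29\frac{|\nabla z|^2}{z}, \tag{3.1}
$$

which is pointwise concave in $z$. The first order Taylor remainder of $|\nabla z|^2/z$ at $z$, evaluated at $\tilde z$, is $\tilde z\,|\nabla\log(\tilde z/z)|^2$. Any two states therefore satisfy

$$
\Phi(\tilde y)-\Phi(y)=-w^2L_yh-2\tilde w^3\Big|\nabla\log\frac{\tilde w}{w}\Big|^2,\qquad h:=\frac{\tilde w^3-w^3}{3w^2}\in\mathcal Y . \tag{3.2}
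$$

This gives a comparison principle for controls of either sign. Let $\mathcal R:=\Phi(\mathcal Y_I)$ be the set of controls for which (1.1) is solvable, and let $\mathcal R_M:=\Phi(\mathcal Y_M)$.

**Lemma 3.1.**

*(i) If $y$ is a semistable state and $\tilde y$ is a state with $\Phi(\tilde y)\geq\Phi(y)$, then $\tilde y\leq y$.*

*(ii) If $y$ is a state with $\lambda_1(y)=0$, then $\Phi(y)\notin\operatorname{int}\mathcal R$.*

*(iii) If $\bar y$ is a state and $u\in\mathcal U$ satisfies $u\leq\Phi(\bar y)$, then (1.1) has a solution $y\geq\bar y$.*

*Proof.* If $y$ in (i) is stable, then (3.2) gives $L_yh\leq0$. Testing with $h^+$ yields $q_y(h^+)\leq0$, so $h\leq0$.

If $\lambda_1(y)=0$ with eigenfunction $\phi>0$, then (3.2) shows that

$$
\int_\Omega\phi\,w^{-2}\big(\Phi(\tilde y)-\Phi(y)\big)<0\qquad\text{for every state }\tilde y\neq y .
$$

This proves the rest of (i). It also exhibits a supporting hyperplane of $\mathcal R$ at $\Phi(y)$, which proves (ii).

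For (iii), the mapping $v\mapsto\Delta^{-1}\big(u\,(1+\max\{v,\bar y\})^{-2}\big)$ is continuous on $C(\overline\Omega)$ and has relatively compact range. By Schauder's theorem it has a fixed point $y\in\mathcal Y$. On $\{y<\bar y\}$ we have $\Delta y\leq\Delta\bar y$, and testing with $(\bar y-y)^+$ gives $y\geq\bar y$. So $y$ solves (1.1). □

We can now identify the largest control constraint.

**Theorem 3.2.**

*(i) The sets $\mathcal R$ and $\mathcal R_M$ are convex, and $\mathcal R_M$ is closed.*

*(ii) Each $u\in\mathcal R$ has exactly one semistable solution $S_*(u)$, and this is the pointwise largest solution. The mapping $S_*$ is a diffeomorphism from $\operatorname{int}\mathcal R$ onto the set of stable states.*

*(iii) Every control constraint is a restriction of $(\operatorname{int}\mathcal R,S_*)$.*

*(iv) For $u\in\mathcal R$, the only continuous path of solutions for the controls $tu$, $0\leq t\leq1$, is $S_*(tu)$. Hence every continuous control-to-state mapping on a set that is star-shaped about $0$ is a restriction of $S_*$.*

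*Proof.* (i) Given states $y_0,y_1$ and $t\in[0,1]$, define $\bar y$ by $\bar w^3=(1-t)w_0^3+tw_1^3$. By (3.1),

$$
(1-t)\Phi(y_0)+t\Phi(y_1)\leq\Phi(\bar y).
$$

Lemma 3.1(iii) gives a solution $y\geq\min\{y_0,y_1\}$ for the control on the left. So both sets are convex.

Moreover, states in $\mathcal Y_M$ with convergent controls are bounded in $\mathcal Y$. A subsequence converges uniformly, and then in $\mathcal Y$ by (1.1). So $\mathcal R_M$ is closed.

(ii) Uniqueness and maximality follow from Lemma 3.1(i). By Lemma 3.1(ii) and the inverse function theorem, a semistable state is stable if and only if its control lies in $\operatorname{int}\mathcal R$. In particular, $0\in\operatorname{int}\mathcal R$.

For existence, let $u\in\mathcal R$ and choose $M_y$ with $u\in\mathcal R_M$. By convexity, $tu\in\mathcal R_M$ for $0\leq t\leq1$, and $tu\in\operatorname{int}\mathcal R$ for $t<1$. Consider the pairs $(t,y)$ in which $y$ is a semistable solution for $tu$. By maximality $y\in\mathcal Y_M$, so these pairs form a compact set by the argument in (i).

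The projection of this set to $[0,1]$ is closed and contains $0$. By the inverse function theorem, it contains a neighborhood of each of its points $t<1$. It is therefore all of $[0,1]$, and $S_*(u)$ exists. Compactness of the graph also shows that $t\mapsto S_*(tu)$ is continuous.

(iii) This follows from (ii) and Lemma 2.2.

(iv) Any continuous path of solutions agrees with $S_*(tu)$ at $t=0$. The set of $t<1$ where they agree is relatively closed. It is also relatively open, since $\Phi$ is locally injective at stable states. So they agree on $[0,1)$, and by continuity at $t=1$. □

### 3.2 ATTAINABLE STATES

By Theorem 3.2, $\mathcal A$ is the $L^2$ closure of the stable states, and it contains all semistable states. To describe it, set

$$
s:=2\sqrt6-4\approx0.899,\qquad\theta:=\sqrt{2/3},\qquad B_\xi(\chi):=\int_\Omega\xi\,\big(-\chi\Delta\chi-\theta|\nabla\chi|^2\big).
$$

The expression $B_\xi(\chi)$ is linear in $\xi$ and continuous in $(\xi,\chi)\in L^2(\Omega)\times\mathcal Y$. The substitution $w\mapsto\xi=w^s$ is a homeomorphism between the nonnegative functions in $L^2(\Omega)$ and those in $L^{2/s}(\Omega)\subset L^2(\Omega)$.

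**Theorem 3.3.** *A state $y$ is semistable if and only if $B_{w^s}\geq0$ on $C_c^\infty(\Omega)$. For $y_d\in L^2(\Omega)$, the following are equivalent:*

*(a) $y_d\in\mathcal A$;*

*(b) $y_d\geq-1$ and $B_{w_d^s}(\chi)\geq0$ for all $\chi\in\mathcal Y$;*

*(c) $y_d\geq-1$ and $B_{w_d^s}(\chi)\geq0$ for all $\chi\in C_c^\infty(\Omega)$.*

*In particular, $\{(1+y)^s:y\in\mathcal A\}$ is a closed convex cone in $L^{2/s}(\Omega)$. Every $y_d\in\mathcal A$ with $y_d\geq-M_y$ is an $L^2$ limit of stable states in $\mathcal Y_M$.*

*Proof.* Here $g''/g=6/w^2$. Lemma 2.1 with $\varrho=\sqrt6/w$ gives $m^2=w^s=:\xi$ and $N=(\sqrt6/s)\,\xi$. For $\chi\in\mathcal Y$, the field $\nabla(\chi^2)$ lies in $H^1$ and has zero trace. Integrating (2.2) by parts, we find

$$
q_y(w^{s/2}\chi)=\int_\Omega\xi\Big(|\nabla\chi|^2-\frac{2\sqrt6}{s}\big(\chi\Delta\chi+|\nabla\chi|^2\big)\Big)=\frac{2\sqrt6}{s}\,B_\xi(\chi), \tag{3.3}
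$$

because $1-s/(2\sqrt6)=\theta$. This identity uses no boundary condition on $y$, and it holds locally when $\chi$ has compact support. It proves the first assertion by density. Passing to $L^2$ limits shows that (a) implies (b), and clearly (b) implies (c).

Assume (c), set $\xi=w_d^s$, and fix $\lambda\in(0,1)$. For small $\varepsilon$ and $\chi\in C_c^\infty(\lambda\Omega)$, the number $B_{[\xi]_\varepsilon}(\chi)$ is an average of the values of $B_\xi$ on translates of $\chi$, so it is nonnegative. Also $B_1(\chi)=(1-\theta)\|\nabla\chi\|^2\geq0$. By (3.3), the smooth function

$$
v_\varepsilon:=([\xi]_\varepsilon+\varepsilon)^{1/s}-1 \tag{3.4}
$$

is semistable on $\lambda\Omega$. It converges to $y_d$ in $L^2(\lambda\Omega)$, so Corollary 2.5 gives (a). If $y_d\geq-M_y$, then $v_\varepsilon>-M_y$, and the corollary applies with $J=(-M_y,\infty)$. □

Although the criterion contains no derivatives of the target, it forces some regularity.

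**Lemma 3.4.** *Let $D\subset\Omega$ be open and connected. Suppose that $0\leq w\in L^2(D)$, $w\not\equiv0$, and $B_{w^s}\geq0$ on $C_c^\infty(D)$. Then $\ell:=\log w\in H^1_{\rm loc}(D)$, and*

$$
\int_D2\phi^2|\nabla\ell|^2-4\phi\nabla\phi\cdot\nabla\ell\leq\int_D|\nabla\phi|^2\qquad\text{for all }\phi\in C_c^\infty(D). \tag{3.5}
$$

*Proof.* Define $v_\varepsilon$ by (3.4) with $\xi=w^s$, and let $\ell_\varepsilon=\log(1+v_\varepsilon)$. After integration by parts, the inequality $q_{v_\varepsilon}(\phi)\geq0$ is (3.5) for $\ell_\varepsilon$. By Young's inequality, $\nabla\ell_\varepsilon$ is bounded in $L^2_{\rm loc}$.

Moreover, $\ell_\varepsilon\to\ell$ almost everywhere, and $\ell$ is finite on a set of positive measure. The Poincaré inequality then shows that $\ell_\varepsilon\rightharpoonup\ell$ in $H^1_{\rm loc}(D)$. The left side of (3.5) is weakly lower semicontinuous. □

We turn to physical profiles. Let $\mathcal A_+$ be the $L^2$ closure of the stable solutions of (1.1) with $0<u\leq1$ and arbitrary $\beta>0$. The smoothing (3.4) need not preserve the sign of the control, so a different one is required.

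**Theorem 3.5.** *A function $y_d\in L^2(\Omega)$ belongs to $\mathcal A_+$ if and only if $-1\leq y_d\leq0$, $\Delta y_d\geq0$ in the sense of distributions, and (1.3) holds.*

*Proof.* Necessity follows from the maximum principle and Theorem 3.3.

For sufficiency, note first that $\mathcal A_+$ contains every stable state with $\Delta y\geq0$. Indeed, its control can be approximated in $\operatorname{int}\mathcal R$ by bounded positive functions, and each of these has the form $\beta u$ with $0<u\leq1$.

Let $w$ be the subharmonic representative of $1+y_d$, and let $\nu=\Delta w$, a nonnegative measure. We claim that for all $\delta>0$,

$$
2\int_\Omega\frac{\phi^2}{w+\delta}\,d\nu\leq\int_\Omega|\nabla\phi|^2\qquad\text{for }\phi\in C_c^\infty(\Omega). \tag{3.6}
$$

This is trivial if $w\equiv0$. Otherwise Lemma 3.4 applies, and $w=e^\ell\in H^1_{\rm loc}$ since $w\leq1$. Test $\Delta w=\nu$ with $\phi^2/([w]_\varepsilon+\delta)$, and use that $[w]_\varepsilon\to w$ everywhere and in $H^1_{\rm loc}$. This shows that the left side of (3.6) equals the left side of (3.5) with $\log(w+\delta)$ in place of $\ell$. As $\delta\downarrow0$, this quantity increases, and $\nabla\log(w+\delta)\to\nabla\ell$ in $L^2_{\rm loc}$. So (3.6) follows from (3.5).

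Next we make $w$ continuous. Fix $0<\lambda<\lambda'<1$, set $D=\lambda'\Omega$, and let $G$ be the Green operator of $D$. By the Riesz decomposition, $w=H-G\nu$ on $D$, where $H\leq1$ is the least harmonic majorant of $w$. By Lusin's theorem, there is a compact $K\subset D$ with $\nu(D\setminus K)$ arbitrarily small such that $w|_K$ is continuous.

The potentials $G(\nu|_K)$ and $G(\nu|_{D\setminus K})$ are lower semicontinuous, and their sum is continuous on $K$. Hence each is continuous on $K$. The continuity principle states that a potential whose restriction to the support of its measure is continuous is continuous everywhere [16, Section 4.5]; for $n=1$ this is immediate. Therefore

$$
w_K:=H-G(\nu|_K)
$$

is continuous on $D$. It satisfies $w\leq w_K\leq1$ and $\Delta w_K=\nu|_K$. Since $n\leq3$, also $\|w_K-w\|_{L^2(D)}\leq C\nu(D\setminus K)$.

Given $\delta>0$, choose $\varepsilon$ so small that $w_K$ oscillates by at most $\delta$ on every ball of radius $\varepsilon$ centered in $\lambda\Omega$. Then $\tilde w:=[w_K]_\varepsilon+2\delta$ satisfies $\tilde w(x)\geq w(x')+\delta$ for $x\in\lambda\Omega$ and $|x-x'|<\varepsilon$. Hence

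$$
0\leq\frac{\Delta\tilde w}{\tilde w}\leq\Big[\frac{\nu}{w+\delta}\Big]_\varepsilon\qquad\text{on }\lambda\Omega .
$$

Averaging (3.6) over translates shows that $v:=\tilde w/(1+3\delta)-1$ is semistable on $\lambda\Omega$. It is also smooth, subharmonic and strictly negative.

For $0<\kappa<\lambda$, set $\hat v=v(\kappa\,\cdot)$. By Corollary 2.5 and Lemma 2.4, the state $\eta_{\varepsilon'}\hat v$ is stable for small $\varepsilon'$. By (2.3), for small $\varepsilon'$ it also satisfies

$$
\Delta(\eta_{\varepsilon'}\hat v)\geq2|\nabla\eta_{\varepsilon'}|\big((\varepsilon')^{-1/2}|\hat v|-|\nabla\hat v|\big)\geq0 .
$$

So $\hat v\in\mathcal A_+$. Letting $\delta\to0$ and $\nu(D\setminus K)\to0$ gives $y_d(\kappa\,\cdot)\in\mathcal A_+$. Since $\kappa$ can be taken arbitrarily close to $1$, we conclude that $y_d\in\mathcal A_+$. □

### 3.3 CONTROL PROBLEM

For $y_d\in L^2(\Omega)$ and $\alpha>0$, the state-constrained problem of [7] reads

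$$
(\mathcal P_{sc})\qquad\min_{y\in\mathcal Y_M}\ \frac12\|y-y_d\|^2+\frac\alpha2\|\Phi(y)\|^2 .
$$

Let $(\mathcal P_\alpha)$ be the same problem with the additional constraint $B_{w^s}\geq0$. By Theorems 3.2 and 3.3, it is equivalent to a control-constrained problem over a closed convex set:

$$
(\mathcal P_\alpha)\qquad\min_{u\in\mathcal R_M}\ \frac12\|S_*(u)-y_d\|^2+\frac\alpha2\|u\|^2 .
$$

The two problems admit the same controls, and differ only in which solutions they accept. Both have minimizers: minimizing sequences are bounded in $\mathcal Y$, the constraints are preserved under uniform convergence, and $\Phi$ is weakly sequentially continuous on $\mathcal Y_M$.

The best approximation that a control constraint permits, subject to $y\geq-M_y$, is given by

$$
(\mathcal P_0)\qquad\min\Big\{\frac12\|y-y_d\|^2:\ y\in\mathcal A,\ y\geq-M_y\Big\}.
$$

The hypothesis of the next theorem holds, for example, for all $y_d\leq0$ if $M_y\leq0.9$.

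**Theorem 3.6.** *Suppose that $1+y_d\leq10(1-M_y)$ almost everywhere.*

*(i) Problem $(\mathcal P_0)$ is strictly convex in $\xi=(1+y)^s$. It has a unique minimizer $y^*$ and no other local minimizer in $L^2(\Omega)$.*

*(ii) As $\alpha\to0$, the globally optimal states of $(\mathcal P_\alpha)$ converge to $y^*$ in $L^2(\Omega)$.*

*(iii) Let $X_1\subset X_2\subset\cdots$ be finite-dimensional subspaces with dense union in $\mathcal Y$. Replace $y\in\mathcal A$ in $(\mathcal P_0)$ by the linear matrix inequality $B_\xi\geq0$ on $X_k$. Then the optimal values increase to that of $(\mathcal P_0)$, and the unique minimizers converge to $y^*$ in $L^2(\Omega)$.*

*Proof.* (i) By Theorem 3.3, the feasible $\xi$ form a closed convex subset of $L^{2/s}(\Omega)$, which contains $\xi=1$. The cost is $E(\xi)=\int j(x,\xi)$ with $j=\frac12(\xi^{1/s}-w_d)^2$. For $w=\xi^{1/s}\geq1-M_y$ we have $w_d\leq10w$, and therefore

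$$
j_{\xi\xi}=s^{-2}w^{1-2s}\big((2-s)w-(1-s)w_d\big)\geq(9s-8)\,s^{-2}w^{2-2s}.
$$

Since $9s>8$, the function $j-c\,\xi^{2/s}$ is convex for $c=(9s-8)/(4-2s)>0$. As $2/s>2$, Clarkson's inequality gives

$$
c\,\Big\|\frac{\xi-\tilde\xi}2\Big\|_{L^{2/s}}^{2/s}\leq\frac{E(\xi)+E(\tilde\xi)}2-E\Big(\frac{\xi+\tilde\xi}2\Big). \tag{3.7}
$$

So every minimizing sequence is Cauchy and converges to the unique minimizer. Local minimizers are global, because the problem is convex and $y\mapsto\xi$ is a homeomorphism.

(ii) Let $y_\alpha$ be optimal for $(\mathcal P_\alpha)$. Comparing with a fixed stable $y\in\mathcal Y_M$ gives $\limsup_{\alpha\to0}\|y_\alpha-y_d\|\leq\|y-y_d\|$. Such $y$ are dense in the feasible set of $(\mathcal P_0)$ by Theorem 3.3. Hence $y_\alpha$ is a minimizing family for $(\mathcal P_0)$, and it converges by the proof of (i).

(iii) As in (i), each relaxed problem has a unique minimizer $\xi_k$. The values $E(\xi_k)$ increase, and by Theorem 3.3(b) they are bounded by the value of $(\mathcal P_0)$. For $l\geq k$, the midpoint of $\xi_k$ and $\xi_l$ is feasible at level $k$. So the right side of (3.7) for this pair is at most $\frac12(E(\xi_l)-E(\xi_k))$, and $(\xi_k)$ is Cauchy. Its limit satisfies $B_\xi\geq0$ on $\bigcup X_k$, hence on $\mathcal Y$. It is therefore feasible and optimal for $(\mathcal P_0)$. □

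Without the constraint $B_{w^s}\geq0$, every target above $-M_y$ is approached as $\alpha\to0$, at the expense of stability.

**Corollary 3.7.** *Let $y_d\in L^2(\Omega)$ with $y_d\geq-M_y$, and let $y_\alpha$ be global minimizers of $(\mathcal P_{sc})$. If $y_d$ violates (1.3), then $y_\alpha$ is unstable for all small $\alpha$. If there are infinitely many points of $\Omega$ having no neighborhood on which $\log(1+y_d)$ is in $H^1$, then the number of negative eigenvalues of $L_{y_\alpha}$ tends to infinity as $\alpha\to0$.*

*Proof.* The set $\mathcal Y_M$ is dense in $\{y\in L^2(\Omega):y\geq-M_y\}$, so $y_\alpha\to y_d$ in $L^2$. The first claim follows from Theorem 3.3.

For the second, take any number $k$ of disjoint balls centered at such points. By Lemma 3.4, each supports a test function $\chi_i$ with $B_{w_d^s}(\chi_i)<0$. These inequalities persist for $y_\alpha$ when $\alpha$ is small. By (3.3), $q_{y_\alpha}$ is then negative definite on a $k$-dimensional space. □

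## 4 EXAMPLE

The example in [7, Section 4] has $\Omega=(0,1)^2$, $\beta=1$, $M_y=0.99$ and $\alpha=10^{-6}$. Its target is

$$
y_d=-0.99\,ab,\qquad a=\sin^2(\pi x_1),\quad b=\sin^2(\pi x_2).
$$

(We read the printed formula with a minus sign, as the accompanying text requires, and with $x_2$ in its second factor.) Here $\|y_d\|=0.37125$. A single test function in Theorem 3.3 gives a bound for all control constraints at once.

**Proposition 4.1.** *Every $y\in\mathcal A$ satisfies $\|y-y_d\|\geq0.139$. Every global minimizer $y_{sc}$ of $(\mathcal P_{sc})$ satisfies $\|y_{sc}-y_d\|\leq0.014$ and is therefore unstable.*

*Proof.* For $\chi=\sin(\pi x_1)\sin(\pi x_2)$, Theorem 3.3(b) reads

$$
\int_\Omega p\,w^s\leq0,\qquad p:=\theta(a+b)-(2+2\theta)ab .
$$

From $\int_0^1a=\frac12$ and $\int_0^1a^2=\frac38$, we compute

$$
\int_\Omega p=\frac{\theta-1}2,\qquad\int_\Omega p\,ab=\frac{3\theta-9}{32},\qquad\|p\|^2=\frac{37}{48}-\frac{3\theta}8 .
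$$

Thus $\int p\,w_d\geq0.1109$ and $\|p\|\leq0.682$. The negative part of $p$ satisfies $\int p^-\leq\frac12(\|p\|-\int p)\leq0.387$.

For $w\geq0$ we have $\min\{w,1\}\leq w^s\leq w+0.04$, since the maximum of $w^s-w$ is $(1-s)s^{s/(1-s)}<0.04$. As $w_d\leq1$, it follows that

$$
p\,(w_d-w^s)\leq|p|\,|w-w_d|+0.04\,p^- .
$$

Integrating gives $0.1109\leq0.682\,\|y-y_d\|+0.0155$, which proves the first bound.

The target itself lies in $\mathcal Y_M$, and $\|\Phi(y_d)\|\leq\|\Delta y_d\|=0.99\sqrt2\,\pi^2<14$. Comparing costs gives $\|y_{sc}-y_d\|\leq14\sqrt\alpha=0.014$. □

If the voltage is raised from zero with the optimal profile $u_{sc}=\Phi(y_{sc})$, the branch of equilibria ends at $S_*(u_{sc})$ by Theorem 3.2(iv). This state differs from $y_{sc}$ and has a relative error of more than 37%.

## 5 CONCLUSION

For equations of the form (1.2), convexity of $g$ decides whether control constraints lose targets that stay bounded and away from the singularity. For the MEMS model, the loss is exactly that caused by requiring stability, and it is described by linear inequalities in $(1+y)^{2\sqrt6-4}$. Adding these inequalities to the pointwise state constraint of [7] makes the state-constrained and control-constrained formulations coincide.

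We have proved convexity of the optimization problem only without control cost and sign restriction, and under the bound on the target in Theorem 3.6. The states attainable with $0<u\leq1$ at a prescribed voltage, and the evolution equations mentioned in [7], remain to be studied.
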